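\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ca}{\mathsf{C}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}

\begin{document}
\title{On the Weighted Size of Error Balls: Mixing Deletions with Substitutions Makes the List-Decoding Capacity Exponentially Small Near Its Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strand in DNA storage may suffer substitutions, deletions and insertions together, and the set of its possible outputs is its error ball. The size of the smallest ball, with the outputs weighted in the most favorable way, bounds the rate of list-decodable codes. We estimate this weighted size and the list-decoding capacity for a fixed alphabet size $q$ and a fraction $1-1/q-\varepsilon$ of adversarial errors, as $\varepsilon\to0$. For substitutions alone or deletions alone, rates of order $\varepsilon^2$ are achievable. We show that mixing the two makes the best rate exponentially small. Suppose that each of the two types is allowed on at least a fixed fraction of the symbols, or that the errors are arbitrary edits. Then the capacity is $2^{-\Theta(1/\varepsilon^2)}$ for every $q\ge3$, which includes the DNA alphabet, and it is $2^{-\varepsilon^{-1+o(1)}}$ for $q=2$. We also show that for any fixed $0<\eta\le1$, a fraction $\varepsilon^{2-\eta}$ of deletions, or of insertions, with the remaining errors being substitutions, already pushes the capacity below every power of $\varepsilon$. The lower bounds on the capacity use random codes.
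\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ata} kept in DNA is written as sequences over a four-letter alphabet. Synthesis, storage and sequencing may replace a symbol, drop one, or add one, and a single strand can suffer all three types of error. The outputs that a sequence can produce form its \emph{error ball}. How these balls overlap decides what a receiver can recover. In the reconstruction problem of Levenshtein \cite{Lev}, the receiver sees several members of one ball. In list decoding it sees one member and must name a short list of candidates.

For mixed errors, formulas for the size of the ball are known only in special cases. Sala and Dolecek \cite{SD} treated one deletion with one insertion. Abu-Sini and Yaakobi \cite{AY} treated binary sequences under one deletion with several substitutions, and under one insertion with one substitution. Abbasian, Mirmohseni and Nasiri Kenari \cite{AMN} computed three $q$-ary balls with at most three edits, by writing each as a union of simpler balls and counting the overlaps. They asked for the extreme sizes of mixed balls in general. Pi and Zhang \cite{PZ} then proved that constant sequences have the smallest ball for all parameters.

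The smallest ball gives a sphere-packing bound, but counting all outputs equally can be very wasteful. The bound remains valid for any weighting of the outputs \cite{KK,FVY}, so the relevant quantity is the size of the smallest ball under the best weighting. For a single type of error, much is known about the rates that can be achieved. With a fraction $1-1/q-\varepsilon$ of substitutions, the list-decoding capacity is $\Theta(\varepsilon^2)$. With the same fraction of deletions, random codes achieve rate $\Omega(\varepsilon^2)$ \cite{HSS}. Con, Doron and Ribeiro \cite{CDR} found the exact capacity for binary insertions. For insertions mixed with deletions, Guruswami, Haeupler and Shahrasbi \cite{GHS} determined the region of positive capacity and achieved rate $\exp(-\varepsilon^{-10}\log^2(1/\varepsilon))$ at relative distance $\varepsilon$ from its boundary; see \cite{HS} for further bounds. In that model a substitution costs one deletion and one insertion, so those results do not reach the threshold of channels with substitutions.

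In this paper we treat substitutions as errors in their own right. We fix $q$, take a total error fraction $1-1/q-\varepsilon$, and let $\varepsilon\to0$. We first consider the deletion-substitution channel in which both error fractions are at least a fixed $\alpha>0$. Its capacity $\Ca$ satisfies
\[
\log\frac1{\Ca}=\Theta(\varepsilon^{-2})\quad(q\ge3),\qquad\qquad
\Omega(\varepsilon^{-1})\le\log\frac1{\Ca}\le O\Bigl(\varepsilon^{-1}\ln^5\frac1\varepsilon\Bigr)\quad(q=2).
\]
The same estimates hold for the channel that makes arbitrary edits. Thus a mixture is exponentially more harmful than either of its ingredients, and the binary alphabet differs from all the others. The upper bound on the rate persists even when the receiver has $q^{\lfloor\varepsilon n\rfloor}$ distinct reads. We also consider channels in which nearly all errors are substitutions, and show that the collapse of the rate begins at a fraction $\varepsilon^{2+o(1)}$ of deletions or insertions. We know of no earlier upper bound for these channels that decays faster than a power of $\varepsilon$.

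For the upper bounds we construct a small set of outputs that meets every ball. A sequence that is not biased on long blocks must oscillate at some shorter scale, and deletions can shift this oscillation into agreement with a random output. When $q\ge3$ these deletions are free, because they can remove a symbol that the output never uses. Decomposing a sequence by scales is familiar from the regularity lemma for words \cite{APP} and from the bound of Guruswami, He and Li \cite{GHL} for unique decoding. For the lower bounds we start from the periodic sequences of Bukh and Ma \cite{BM} and from the observation in \cite{GHS} that one output cannot correlate with many scales. We prove a sharp form of this observation, and a stronger form for random binary sequences. We then vary the scale along the codeword at a random pace.

Section II gives definitions and known results. Sections III, IV and V treat the deletion-substitution ball, the ball with few deletions or insertions, and the edit ball. The estimates displayed above are Corollary~\ref{cor:main}. Section VI lists open problems, and three longer proofs are given in the appendices.

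\section{Definitions, Preliminaries and Existing Results}
\subsection{Definitions}
Let $\Sigma_q=\{0,\ldots,q-1\}$ and $\tau=1-1/q$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $q$ unless stated otherwise. The length $n$ is always large compared with the other parameters. We write $|\x|$ for the length of $\x$, and $a_+=\max(a,0)$ for a real number $a$. A \emph{substring} consists of consecutive symbols. The \emph{blocks of length $\ell$} of a sequence are its first $\ell$ symbols, its next $\ell$ symbols, and so on. The \emph{composition} of a sequence is the probability vector of its symbol frequencies.

\begin{Definition}
As in \cite{AMN}, the ball $\B_{t_1,t_2,t_3}(\x)$ consists of the results of applying at most $t_1$ substitutions, exactly $t_2$ deletions and exactly $t_3$ insertions to $\x$. The edit distance $d_E(\x,\y)$ is the least total number of such operations that turn $\x$ into $\y$. The \emph{edit ball} is $\mathcal E_t(\x)=\{\y:d_E(\x,\y)\le t\}$.
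\end{Definition}

\begin{Definition}
Let a channel assign a nonempty ball $\B(\x)$ to each $\x\in\Sigma_q^n$. Its \emph{weighted minimum ball size} is
\[
V_n=\max_\mu\ \min_{\x\in\Sigma_q^n}\mu(\B(\x)),
\]
where $\mu$ ranges over probability distributions on the outputs. A code is \emph{$L$-list-decodable} if every output lies in the balls of at most $L$ codewords. The \emph{capacity} is the supremum of the rates $R$ such that, for some constant $L$ and all large $n$, there is an $L$-list-decodable code with at least $q^{Rn}$ codewords.
\end{Definition}

We denote by $\Ca_{DS}(\sigma,\delta)$, $\Ca_{IS}(\sigma,\delta)$ and $\Ca_E(\rho)$ the capacities for the balls $\B_{\lfloor\sigma n\rfloor,\lfloor\delta n\rfloor,0}$, $\B_{\lfloor\sigma n\rfloor,0,\lfloor\delta n\rfloor}$ and $\mathcal E_{\rho n}$, respectively.

\subsection{Preliminaries and Existing Results}
All our bounds are obtained from the following standard facts. They therefore apply to the exponent of $V_n$ as well as to the capacity, and the upper bounds hold even for lists of size $2^{o(n)}$.

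\begin{Proposition}\label{prop}
Suppose that all outputs have length at most $2n$.

(i) If a set $\Z$ meets every ball, then $V_n\ge1/|\Z|$, and an $L$-list-decodable code has at most $L/V_n\le L|\Z|$ codewords.

(ii) Suppose that for all large $n$ there is a random $\X\in\Sigma_q^n$ with $\Pr[\z\in\B(\X)]\le q^{-Rn}$ for every $\z$. Then $V_n\le q^{-Rn}$ for these $n$, and the capacity is at least $R$.
\end{Proposition}
\begin{IEEEproof}
For (i), the uniform distribution on $\Z$ gives the first claim. For any $\mu$, the measures of the balls of the codewords sum to at most $L$, which gives the second.

For (ii), $\min_{\x}\mu(\B(\x))\le\E\,\mu(\B(\X))\le q^{-Rn}$. Let $0<R'<R$ and draw $\lceil q^{R'n}\rceil$ independent copies of $\X$. The probability that some output lies in $L+1$ of their balls is at most $q^{2n+1}(2q^{(R'-R)n})^{L+1}$, which is below $1$ for a large constant $L$. When this does not happen, no sequence is drawn more than $L$ times, so the code has at least $q^{R'n}/L$ distinct codewords.
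\end{IEEEproof}

If $\sigma+\delta>\tau$, every deletion-substitution ball contains a constant sequence, so $\Ca_{DS}(\sigma,\delta)=0$. Pi and Zhang \cite{PZ} proved that
\[
\min_{\x\in\Sigma_q^n}|\B_{t_1,t_2,t_3}(\x)|=\sum_{i=0}^{t_1+t_3}\binom{n-t_2+t_3}{i}(q-1)^i .
\]
For $\sigma+\delta\le\tau$, uniform weights thus give $\Ca_{DS}(\sigma,\delta)\le(1-\delta)\bigl(1-\mathrm H_q(\sigma/(1-\delta))\bigr)$, where $\mathrm H_q$ is the $q$-ary entropy function. For fixed $\delta>0$, this bound does not even tend to zero as $\sigma+\delta\to\tau$.

We use the following concentration inequalities \cite{BLM}. If a function $f$ of $M$ independent variables changes by at most $1/M$ when one variable is changed, then
\begin{equation}\label{eq:conc}
\operatorname{Var}f\le 1/M,\qquad \Pr[f\ge\E f+s]\le e^{-2Ms^2}\quad(s\ge0).
\end{equation}
For independent uniform signs $\zeta_i$ and reals $a_i$, Hoeffding's inequality gives
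\begin{equation}\label{eq:hoef}
\Pr\Bigl[\sum\zeta_ia_i>\Bigl(2s\sum a_i^2\Bigr)^{1/2}\Bigr]\le e^{-s}\quad(s\ge0).
\end{equation}
Relative entropy is $D(p\|p')=\sum_j\bigl(p_j\ln(p_j/p'_j)-p_j+p'_j\bigr)$, and its terms satisfy the elementary bound
\begin{equation}\label{eq:kl}
a\ln(a/b)-a+b\ \ge\ \max\bigl\{(\sqrt a-\sqrt b)^2,\ a-2b\bigr\}.
\end{equation}
If $p$ is the average of several probability vectors, then their average relative entropy to $p$ equals the entropy of $p$ minus their average entropy. We call this the \emph{entropy identity}.

The next lemma replaces a random output by a small set of outputs.

\begin{Lemma}\label{lem:sample}
Fix $0<\gamma<\tau$, let $n$ be large, and let $\mathcal S\subseteq\Sigma_q^n$. Suppose that a random experiment produces a sequence $\z$ with $|\z|\le2n$ and, for every $\x\in\mathcal S$, a way of turning $\x$ into a prefix of $\z$ with at most $(\tau-\gamma)n$ errors in expectation. Then there is a set of at most $3n^3$ sequences such that every $\x\in\mathcal S$ is turned into one of them, by some outcome of the experiment, with at most $(\tau-\gamma/2)n$ errors.
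\end{Lemma}
\begin{IEEEproof}
By Markov's inequality, a given $\x$ has at most $(\tau-\gamma/2)n$ errors with probability at least $\gamma/2$. Since $q^n(1-\gamma/2)^{n^2}<1$, some $n^2$ outcomes serve all $\x\in\mathcal S$. Take all prefixes of their sequences.
\end{IEEEproof}

\section{The Deletion-Substitution Ball}
\begin{Theorem}\label{thm:ds}
For every $q\ge2$ and $\alpha>0$ there are $c,\varepsilon_0>0$, depending on $q$ and $\alpha$, with the following property. Let $\sigma,\delta\ge\alpha$ and $\sigma+\delta=\tau-\varepsilon$ with $0<\varepsilon<\varepsilon_0$. Put
\[
R=2^{-c/\varepsilon^2}\ \text{ if } q\ge3,\qquad R=2^{-c/\varepsilon}\ \text{ if } q=2 .
\]
Then for all large $n$, some set of at most $q^{Rn}$ sequences meets $\B_{\lfloor\sigma n\rfloor,\lfloor\delta n\rfloor,0}(\x)$ for every $\x\in\Sigma_q^n$. In particular $\Ca_{DS}(\sigma,\delta)\le R$.
\end{Theorem}
\begin{IEEEproof}
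We use Lemmas \ref{lem:shift} and \ref{lem:free}, stated below. Put $\gamma=c_2/\sqrt K$ if $q\ge3$ and $\gamma=c_1/(K\sqrt{S_0})$ if $q=2$, where $K$ is the largest integer with $\alpha\gamma\ge2\varepsilon$. Then $K$ has order $\varepsilon^{-2}$ or $\varepsilon^{-1}$, respectively. Let $t_1=\lfloor\sigma n\rfloor$, $t_2=\lfloor\delta n\rfloor$ and $n'=\lfloor\alpha n\rfloor$.

The relevant lemma turns the first $n'$ symbols of $\x$ into a member $\z$ of a fixed set of size at most $q^{2n'/2^K}$. It uses at most $(\tau-\gamma)n'\le\min(t_1,t_2)$ errors, so neither budget is exceeded. Among the other symbols, at most $\tau(n-n')$ differ from the most frequent one, say $a$. Since $\tau n-\gamma n'\le t_1+t_2$ for large $n$, the remaining budgets suffice to delete or overwrite all of them. We spend any unused deletions on the last symbols.

The result is the prefix of length $n-t_2$ of $\z aa\cdots$. There are at most $q^{1+2n'/2^K}$ such prefixes, which proves the theorem.
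\end{IEEEproof}

Additional reads do not remove this obstruction.

\begin{Corollary}\label{cor:reads}
In the setting of Theorem \ref{thm:ds}, with smaller $c$ and $\varepsilon_0$, every code $\mathcal C\subseteq\Sigma_q^n$ contains at least $|\mathcal C|q^{-Rn}$ codewords whose balls have at least $q^{\lfloor\varepsilon n\rfloor}$ sequences in common.
\end{Corollary}
\begin{IEEEproof}
Apply Theorem \ref{thm:ds} with $\sigma-\varepsilon$, $2\varepsilon$ and $\alpha/2$ in place of $\sigma$, $\varepsilon$ and $\alpha$. Some $\z$ lies in the smaller balls of at least $|\mathcal C|q^{-Rn}$ codewords. Changing the first $\lfloor\varepsilon n\rfloor$ symbols of $\z$ arbitrarily keeps it in their original balls.
\end{IEEEproof}

We now state the two lemmas. The first pays for each deletion and therefore uses few of them. Its parameter $S$ and its insertion version are needed in Section IV.

\begin{Lemma}\label{lem:shift}
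Let $q\ge2$ and $S_0=256q$. There is $c_1>0$ such that for every integer $K\ge1$, every real $S\ge S_0$ and all large $n$, there is a set $\Z$ with $|\Z|\le q^{2n/2^K}$ and the following property. Every $\x\in\Sigma_q^n$ can be turned into a member of $\Z$ by $s$ substitutions and $d$ deletions, where
\[
d\le\frac{n}{KS},\qquad s+d\le\Bigl(\tau-\frac{c_1}{K\sqrt S}\Bigr)n .
\]
The same holds with insertions in place of deletions.
\end{Lemma}
\begin{IEEEproof}
We may assume that $2^K$ divides $n$, since overwriting fewer than $2^K$ leftover symbols by zeros affects only the constant. Let $Q_l$ be the average of $\|u\|_2^2$ over the compositions $u$ of the blocks of length $2^l$ of $\x$. Thus $Q_0=1$.

Suppose that $Q_K\ge3/4$. Overwrite every block of length $2^K$ by its most frequent symbol. Since $\max_au(a)\ge\|u\|_2^2$, this takes at most $n/4\le(\tau-1/4)n$ substitutions. There are $q^{n/2^K}$ possible results.

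Otherwise $Q_l-Q_{l+1}\ge1/(4K)$ for some $l<K$. Let $\Lambda=2^l$ and $m=n/\Lambda$, and let $u_1,\ldots,u_m$ be the compositions of the blocks of length $\Lambda$. We have $Q_l-Q_{l+1}=\frac1{2m}\sum_i\|u_{2i}-u_{2i-1}\|_2^2$, and hence
\[
\sum_{i<m}\|u_{i+1}-u_i\|_2^2\ge\frac m{2K}.
\]
Form groups of consecutive blocks from left to right, closing a group as soon as the terms of this sum internal to it add up to at least $S$. Every term is at most $2$, so a group and the term following it use up at most $S+4\le2S$. We can therefore form $g=\lfloor m/(4KS)\rfloor$ groups.

Let $\z$ consist of $2m$ independent uniform symbols, each repeated $\Lambda$ times. A block of composition $u$ aligned with $\zeta^\Lambda$ has $\Lambda u(\zeta)$ agreements, so it has $\tau\Lambda$ errors on average. We process the groups in order. Renumber so that the current group is $u_1,\ldots,u_r$ and the unused symbols defining $\z$ are $\zeta_1,\zeta_2,\ldots$. The default is to align $u_i$ with $\zeta_i$.
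\begin{itemize}
\item In the deletion version, put $T=\sum_{i=1}^{r-1}(u_{i+1}-u_i)(\zeta_i)$. If $T>0$, delete the first block and align $u_{i+1}$ with $\zeta_i$.
\item In the insertion version, put $T=\sum_{i=2}^{r}(u_{i-1}-u_i)(\zeta_i)$. If $T>0$, insert $\zeta_1^\Lambda$ and align $u_i$ with $\zeta_{i+1}$.
\end{itemize}
Compared with the default, this saves at least $\Lambda(T_+-2)$ errors. The decision depends only on symbols that the group uses under both outcomes, so later blocks again meet independent uniform symbols. Blocks after the last group are aligned by default.

The variable $T$ is a sum of independent centered terms bounded by $1$, and its variance is $v\ge S/q\ge256$. Thus $\E T^4\le3v^2+v\le4v^2$. By H\"older's inequality,
\[
\E T_+=\tfrac12\E|T|\ge\tfrac12\,v^{3/2}(\E T^4)^{-1/2}\ge\sqrt v/4,
\]
so $\E T_+-2\ge\sqrt{S/q}/8$. The expected number of errors is therefore at most $\tau n-g\Lambda\sqrt{S/q}/8=\tau n-\Omega(n/(K\sqrt S))$, and always $d\le g\Lambda\le n/(KS)$. Applying Lemma \ref{lem:sample} for each $l$ gives $|\Z|\le q^{n/2^K}+3Kn^3$.
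\end{IEEEproof}

Over a larger alphabet, deletions need not be paid for.

\begin{Example}
Let $\x=2011$ and $\z=0110$. Aligning them symbol by symbol costs three substitutions. Since $\z$ never uses the symbol $2$, that symbol causes an error in any case. Deleting it gives the prefix $011$ of $\z$ with one error.
\end{Example}

\begin{Lemma}\label{lem:free}
Let $q\ge3$. There is $c_2>0$ such that for every integer $K\ge1$ and all large $n$, there is a set $\Z$ with $|\Z|\le q^{2n/2^K}$ and the following property. Every $\x\in\Sigma_q^n$ can be turned into a member of $\Z$ by at most $(\tau-c_2/\sqrt K)n$ deletions and substitutions in total.
\end{Lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\section{The Ball with Few Deletions or Few Insertions}
\begin{Theorem}\label{thm:few}
For every $q\ge2$ there is $c>0$ such that, whenever $0<\delta\le\varepsilon\le\tau/2$,
\[
\Ca_{DS}(\tau-\varepsilon-\delta,\delta)\le2^{2-c\delta/\varepsilon^2}\qquad\text{and}\qquad
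\Ca_{IS}(\tau-\varepsilon-\delta,\delta)\le2^{2-c\delta/\varepsilon^2}.
\]
If in addition $\delta\ln(2e/\delta)\le\varepsilon^2$, then both capacities are at least $\varepsilon^2/\ln q$.
\end{Theorem}
\begin{Remark}
For fixed $0<\eta\le1$, the capacities are thus $\Omega(\varepsilon^2)$ at $\delta=\varepsilon^{2+\eta}$, and they are smaller than every power of $\varepsilon$ at $\delta=\varepsilon^{2-\eta}$, as $\varepsilon\to0$.
\end{Remark}
\begin{IEEEproof}
Let $c=\min(1/S_0,c_1^2/4)$ and $K=\lfloor c\delta/\varepsilon^2\rfloor$. If $K=0$, the upper bound is trivial. Otherwise apply Lemma \ref{lem:shift} with $S=1/(K\delta)\ge1/c\ge S_0$. Then $d\le\delta n$, and $c_1/(K\sqrt S)=c_1\sqrt{\delta/K}\ge2\varepsilon$, so $s\le(\tau-\varepsilon-\delta)n$. Truncate the members of $\Z$, or pad them with zeros, to the output length of the channel. The resulting set meets every ball, so the capacity is at most $2^{1-K}$.

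For the lower bound, let $\X$ be uniform and fix $\z$. The positions of the deleted or inserted symbols can be chosen in at most $(2e/\delta)^{\delta n}\le e^{\varepsilon^2n}$ ways. For each choice, the number of mismatches is binomial, with at most $n$ trials and mean at least $(\tau-\delta)n$. By \eqref{eq:conc}, it is at most $(\tau-\varepsilon-\delta)n$ with probability at most $e^{-2\varepsilon^2n}$. Now apply Proposition \ref{prop}(ii).
\end{IEEEproof}

\section{The Edit Ball}
We now show that the exponents in Theorem \ref{thm:ds} are the right ones, even if insertions are allowed too. We first measure how much closer two sequences are than the threshold.

\begin{Definition}
The \emph{gain} of $\x$ on $\y$ is $G(\x,\y)=\tau|\x|-d_E(\x,\y)$. For $|\y|=3|\x|$, let
\[
F(\x,\y)=\frac1{|\x|}\max_{\y'}G(\x,\y')_+\in[0,1],
\]
where $\y'$ ranges over the substrings of $\y$. Changing $k$ symbols of $\x$ changes $F$ by at most $k/|\x|$.
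\end{Definition}

The next definition describes $K$ sources among which every output must divide a fixed budget of correlation.

\begin{Definition}\label{def:family}
Let $A\ge1$, $\beta\in\{\frac12,1\}$, let $K\ge3$ be an integer, and let $N_0$ be a power of $q$. An \emph{$(A,\beta,K,N_0)$-family} consists of the following.
\begin{itemize}
\item A probability vector $\pi(\y)=(\pi_1(\y),\ldots,\pi_K(\y))$ for every $\y\in\Sigma_q^{N_0}$. If $|\y|$ is a multiple of $N_0$, then $\pi(\y)$ denotes the average over the blocks of length $N_0$.
\item For every power $N\ge qN_0$ of $q$, random sequences $\Y_1,\ldots,\Y_K\in\Sigma_q^N$ such that, for all $j$ and all $\y\in\Sigma_q^{3N}$,
\begin{equation}\label{eq:family}
\E\bigl(F(\Y_j,\y)-A\pi_j(\y)^\beta-A/K\bigr)_+^2\le K^{-4}.
\end{equation}
\end{itemize}
\end{Definition}

\begin{Theorem}\label{thm:edit}
For every $q\ge2$ there is $C$ such that, for all sufficiently small $\varepsilon>0$,
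\[
\Ca_E(\tau-\varepsilon)\ge2^{-C/\varepsilon^2}.
\]
For $q=2$ we also have $\Ca_E(\frac12-\varepsilon)\ge2^{-C\varepsilon^{-1}\ln^5(1/\varepsilon)}$.
\end{Theorem}
\begin{IEEEproof}
We use Lemmas \ref{lem:periodic}, \ref{lem:binary} and \ref{lem:mix}, stated below. Let $C'$ be a large constant.

For general $q$, apply Lemma \ref{lem:mix} to the family of Lemma \ref{lem:periodic} with $H=\lceil\ln^5K\rceil$. The right side of \eqref{eq:mix} is $O(K^{-1/2})$, and $\ln N=O(K)$. Take $K=\lceil C'/\varepsilon^2\rceil$.

For $q=2$, use instead the family of Lemma \ref{lem:binary} with $H=K$. The right side of \eqref{eq:mix} is $O(K^{-1}\ln^{7/2}K)$, and $\ln N=O(K\ln K)$. Take $K=\lceil C'\varepsilon^{-1}\ln^{7/2}(1/\varepsilon)\rceil$.

In both cases the expectation in \eqref{eq:mix} is at most $\varepsilon/4$. Given $n$, let $M=\lfloor n/N\rfloor$, and let $\X^*$ be $\X_1\cdots\X_M$ padded with zeros to length $n$. Fix $\z$ with $|\z|\le2n$ and pad it to a sequence $\y$ of length $3MN$. If $d_E(\X^*,\z)\le(\tau-\varepsilon)n$, then $G(\X_1\cdots\X_M,\z)\ge\varepsilon n-2N$. For large $n$ this implies $F(\X_1\cdots\X_M,\y)\ge\varepsilon/2$, which by \eqref{eq:conc} has probability at most $e^{-\varepsilon^2M/8}$. Proposition \ref{prop}(ii) now gives $\Ca_E(\tau-\varepsilon)\ge\varepsilon^2/(10N\ln q)$.
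\end{IEEEproof}

\begin{Corollary}\label{cor:main}
Fix $q\ge2$ and $\alpha>0$. Let $\Ca$ be either $\Ca_E(\tau-\varepsilon)$, or $\Ca_{DS}(\sigma,\delta)$ with $\sigma,\delta\ge\alpha$ and $\sigma+\delta=\tau-\varepsilon$. There are $c,C>0$, depending on $q$ and $\alpha$, such that for all sufficiently small $\varepsilon>0$,
\[
2^{-C/\varepsilon^2}\le\Ca\le2^{-c/\varepsilon^2}\quad(q\ge3),\qquad\qquad
2^{-C\varepsilon^{-1}\ln^5(1/\varepsilon)}\le\Ca\le2^{-c/\varepsilon}\quad(q=2).
\]
For all large $n$, the same bounds hold for $-\frac1n\log_qV_n$.
\end{Corollary}
\begin{IEEEproof}
Each of these deletion-substitution balls is contained in the edit ball of radius $(\tau-\varepsilon)n$. Hence the set from Theorem \ref{thm:ds} and the random sequence from Theorem \ref{thm:edit} serve both channels in Proposition \ref{prop}. For the edit ball, use Theorem \ref{thm:ds} with $\sigma=\delta$.
\end{IEEEproof}

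We turn to the lemmas. The first two supply the families.

\begin{Lemma}\label{lem:periodic}
For all $q\ge2$ and $K\ge3$ there is an $(A,\frac12,K,q^K)$-family with $A=O(1)$.
\end{Lemma}
\begin{Lemma}\label{lem:binary}
For $q=2$ and all $K\ge3$ there is an $(A,1,K,N_0)$-family with $A=O(\ln K)$ and $N_0=K^{O(K)}$.
\end{Lemma}

They are proved in Appendices B and C. There and below we use three basic facts. First, cutting an optimal alignment shows that if $\x=\x^1\cdots\x^M$, then every $\y$ has a factorization $\y^1\cdots\y^M$ with
\begin{equation}\label{eq:split}
G(\x,\y)=\sum_iG(\x^i,\y^i).
\end{equation}
Second, the edit distance is at least the difference of the lengths, so
\begin{equation}\label{eq:length}
G(\x,\y)>0\quad\Longrightarrow\quad|\x|/q<|\y|<2|\x|.
\end{equation}
Third, if the symbol $a$ occurs $k$ times in $\y$, then
\begin{equation}\label{eq:run}
d_E(a^\Lambda,\y)\ge\max(\Lambda,|\y|)-k .
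\end{equation}

\begin{Definition}
Let $q$ divide $\ell$ and let $|\y|=3M\ell$. The \emph{windows} $\y_{(1)},\ldots,\y_{(3qM)}$ of $\y$ are its cyclic substrings of length $3\ell$, where $\y_{(t)}$ starts at position $1+(t-1)\ell/q$. Every position lies in $3q$ windows. A \emph{chain} is a sequence of pairs $(i,t)$, with $1\le i\le M$ and $1\le t\le3qM$, that increases strictly in both coordinates.
\end{Definition}

Part (ii) of the next lemma is a standard last-passage estimate; compare \cite{Mar}.

\begin{Lemma}\label{lem:chain}
(i) If $\x^1,\ldots,\x^M\in\Sigma_q^\ell$, then
\[
F(\x^1\cdots\x^M,\y)\le\frac1M\max_{\rm chains}\sum_{(i,t)}F(\x^i,\y_{(t)}).
\]
(ii) Let $X_1,\ldots,X_M$ be independent and identically distributed, let the functions $f_t$ take values in $[0,1]$, and let $K\ge3$. Then
\[
\frac1M\,\E\max_{\rm chains}\sum_{(i,t)}f_t(X_i)\le\frac1K+3\ln K\,\Bigl(\frac1M\sum_t\E f_t(X_1)^2\Bigr)^{1/2}.
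\]
\end{Lemma}
\begin{IEEEproof}
(i) Factor the best substring of $\y$ as in \eqref{eq:split} and discard the factors with nonpositive gain. Assign to each remaining factor the last window that starts no later than it does. By \eqref{eq:length}, this window contains the factor, and different factors receive different windows.

(ii) Put $Q=\sum_t\E f_t(X_1)^2$. Let $k_s$ be the greatest length of a chain whose terms all exceed $s$. Since $\sum_t\Pr[f_t(X_1)>s]\le Q/s^2$, the expected number of such chains of length $k$ is at most $(MQ/s^2)^k/(k!)^2$. Every subset of a chain is a chain, so $\E\,2^{k_s}\le\exp(2\sqrt{MQ}/s)$. By Jensen's inequality, $\E k_s\le3\sqrt{MQ}/s$. Finally, the sum along any chain is at most $M/K+\int_{1/K}^1k_s\,ds$.
\end{IEEEproof}

To obtain a positive rate, the source $j$ must change along the codeword. The output could imitate these changes, so we also choose their pace at random.

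\begin{Lemma}\label{lem:mix}
Given an $(A,\beta,K,N_0)$-family and an integer $H\ge1$, there are $N\le N_0K^{O(H)}$ and a random $\X\in\Sigma_q^N$ with the following property. For any number $M$ of independent copies $\X_1,\ldots,\X_M$ and every $\y\in\Sigma_q^{3MN}$,
\begin{equation}\label{eq:mix}
\E F(\X_1\cdots\X_M,\y)=O\Bigl(AK^{-\beta}+\frac{A\ln^{5/2}K}{\sqrt{KH}}\Bigr).
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Let $W$ be the least power of $q$ with $W\ge K^4$. Put $N_h=N_0W^h$ and $N=qN_H$. For $0\le h<H$, let $\X^{(h)}$ be the concatenation of $m=W^{H-h}$ independent pieces of length $\ell=qN_h$. Each piece is drawn by choosing $J$ uniformly from $\{1,\ldots,K\}$ and then sampling $\Y_J$ of length $\ell$. Let $\X=\X^{(h)}$ with $h$ uniform.

\emph{A fixed pace.} Fix $h$ and $\y\in\Sigma_q^{3N}$. Call the blocks of $\y$ of length $N_h$ \emph{cells}, and those of length $N_{h+1}$ \emph{regions}. There are $3qm$ cells and $m'=3qm/W$ regions, and each window consists of $3q$ cells. For a cell $\boldsymbol c$, let $\hat{\boldsymbol c}$ be its region. Let $D_h$ be the average of $D(\pi(\boldsymbol c)\|\pi(\hat{\boldsymbol c}))$ over the cells. By the entropy identity these averages telescope, so
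\begin{equation}\label{eq:tele}
\sum_{h<H}D_h\le\ln K .
\end{equation}
Let $g_t(j)\in[0,1]$ be the average of $(\pi_j(\boldsymbol c)-2\pi_j(\hat{\boldsymbol c}))_+$ over the cells of $\y_{(t)}$. By \eqref{eq:kl},
\begin{equation}\label{eq:excess}
\frac1m\sum_t\E\,g_t(J)\le\frac{3qD_h}K .
\end{equation}

We bound $F(\X^{(h)},\y)$ by Lemma \ref{lem:chain}(i). At most $3qm'$ windows meet more than one region, and they contribute $O(1/W)$. If $\y_{(t)}$ lies in the region $\boldsymbol r_t$, then $\pi_j(\y_{(t)})\le g_t(j)+2\pi_j(\boldsymbol r_t)$. Hence a piece $\Y$ with index $J$ satisfies
\[
F(\Y,\y_{(t)})\le\frac AK+f_t(J,\Y)+A\sqrt{g_t(J)}+2A\,\pi_J(\boldsymbol r_t)^\beta,
\]
where $f_t$ is the positive part appearing in \eqref{eq:family}. By Lemma \ref{lem:chain}(ii), the terms $f_t$ contribute $O(1/K)$ in expectation. By the same lemma and \eqref{eq:excess}, the terms $A\sqrt{g_t}$ contribute $A/K+O(A\ln K\sqrt{D_h/K})$.

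For the last term, every chain extends to a nondecreasing map from the $m$ pieces to the $m'$ regions. There are at most $\binom{m+m'}{m'}\le(eW)^{m'}$ such maps. For a fixed map, the $m$ quantities $\pi_J(\boldsymbol r)^\beta$ are independent, lie in $[0,1]$, and have mean at most $K^{-\beta}$ by concavity. The exponential of their sum thus has mean at most $\exp(2mK^{-\beta})$. By Jensen's inequality, the largest sum over all maps has mean at most $2mK^{-\beta}+m'\ln(eW)=O(mK^{-\beta})$. Altogether,
\[
\E F(\X^{(h)},\y)\le b+O\bigl(A\ln K\sqrt{D_h/K}\bigr),
\]
where $b=O(AK^{-\beta})$ depends on neither $h$ nor $\y$.

\emph{A random pace.} By \eqref{eq:conc}, the variance of $F(\X^{(h)},\y)$ is at most $1/m\le K^{-4}$. Averaging over $h$ and using \eqref{eq:tele}, we get for every $\y\in\Sigma_q^{3N}$
\[
\E\bigl(F(\X,\y)-b\bigr)_+^2=O\Bigl(K^{-4}+\frac{A^2\ln^3K}{KH}\Bigr).
\]
Now let $\y\in\Sigma_q^{3MN}$. Applying both parts of Lemma \ref{lem:chain}, with $\ell=N$ and $f_t(\X)=(F(\X,\y_{(t)})-b)_+$, gives \eqref{eq:mix}.
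\end{IEEEproof}

\section{Concluding Remarks}
We estimated the weighted minimum ball size and the list-decoding capacity at distance $\varepsilon$ from the threshold $1-1/q$. For arbitrary edits, and for deletions and substitutions with both fractions bounded away from zero, $\log(1/\Ca)$ has order $\varepsilon^{-2}$ when $q\ge3$. When $q=2$ it has order $\varepsilon^{-1}$ up to logarithmic factors.

Several questions remain. We do not know whether the logarithmic factors are necessary in the binary case. Our codes are random and their list size, while independent of $n$, is of the order of the inverse rate; explicit codes with efficient decoding and shorter lists would be of interest. For the insertion-substitution channel we have only the bounds of Theorem \ref{thm:few} and the lower bound inherited from Theorem \ref{thm:edit}. Its behavior near its own threshold, when the fraction of insertions is constant, is not determined here.

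\appendices
\section{Proof of Lemma \ref{lem:free}}
As before, we may assume that $2^K$ divides $n$. When only deletions and substitutions are used, the number of errors is $n$ minus the number of agreements.

\emph{Step 1: decomposition.} Call a substring \emph{heavy} if some symbol has frequency at least $2/5$ in it. Suppose that at least half of the blocks of length $2^K$ are heavy. Overwriting every block by its most frequent symbol then leaves at least $\frac n2(\frac25+\frac1q)\ge\frac nq+\frac n{30}$ agreements. There are $q^{n/2^K}$ possible results, and we put them all in $\Z$.

Otherwise, halve each block that is not heavy, and continue halving until all parts are heavy. This stops because single symbols are heavy. Call the resulting parts \emph{segments}. They cover at least $n/2$ positions and have length at most $2^{K-1}$. Each is half of a substring that is not heavy, so its largest symbol frequency lies in $[2/5,4/5)$.

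\emph{Step 2: a useful deletion in each segment.} Consider a segment of length $\ell$. Let $a^+$ be its most frequent symbol, $a^0$ its second most frequent symbol, and $a^-$ any third symbol of $\Sigma_q$. The frequency of $a^0$ is at least $1/(5q)$, and that of $a^-$ is at most $3/10$. Define $w(a^+)=1$, $w(a^-)=-1$ and $w=0$ on all other symbols, and extend $w$ additively to sequences. The segment has weight at least $\ell/10$.

Put $k=\lceil\ell/(40q)\rceil$, and cut the segment at a median occurrence of $a^0$. Counting that occurrence, each side contains at least $k$ copies of $a^0$, and one side has weight at least $\ell/20$. Hence the segment or its reversal has the form $\boldsymbol{uv}$, where $\boldsymbol u$ contains at least $k$ copies of $a^0$ and $w(\boldsymbol v)\ge\ell/20$.

There are at most $2q^2$ choices for the pair $(a^+,a^-)$ and the direction. Select segments that share these data and cover at least $n/(4q^2)$ positions. We will make $\Z$ closed under reversal, so we may assume that the selected segments themselves have the form $\boldsymbol{uv}$.

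The \emph{short version} of a selected segment is obtained by deleting $k$ copies of $a^0$ from $\boldsymbol u$, and has length $\ell'=\ell-k$. Let $P(s)$ and $P'(s)$ be the weights of the first $s$ symbols of the segment and of its short version. Then $P'(s)=P(s+k)$ for $|\boldsymbol u|-k\le s\le\ell'$. Let $s_0$ be the largest integer that is at most $|\boldsymbol u|$ and congruent to $\ell$ modulo $k$. The sum of $P'(s)-P(s)$ over $s=s_0,s_0+k,\ldots,\ell'$ telescopes to
\[
P(\ell)-P(s_0)\ge w(\boldsymbol v)-(k-1)\ge\ell/40,
\]
and it has at most $40q$ terms. Let $d_s$ be the weight of the $s$-th symbol of the short version minus the weight of the $s$-th symbol of the segment. With $\eta=1/(1600q)$, we have shown that
\begin{equation}\label{eq:drift}
\sum_{s=1}^{s_1}d_s\ge\eta\ell\quad\text{for some }s_1\le\ell',\qquad\text{and }|d_s|\le2\text{ for all }s .
\end{equation}

\emph{Step 3: the random output.} The output will oscillate with amplitude $\theta=K^{-1/2}$ at all $K$ scales at once. Choose $r\in\{0,\ldots,2^K-1\}$ and $\phi\in[0,2\pi)$ uniformly and independently. For $0\le l<K$, the \emph{grid intervals} of level $l$ are the integer intervals $[r+i2^l,r+(i+1)2^l)$ with $i\in\mathbb Z$. Give every grid interval $I$ an independent uniform sign $\xi_I$, and put
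\[
\psi(t)=\cos\Bigl(\phi+\theta\sum_{I\ni t}\xi_I\Bigr).
\]
The process $\psi$ is stationary and has mean zero. Choose also a uniform ordered pair $(a,b)$ of distinct symbols. Given all this, let $z_1,\ldots,z_n$ be independent, with $z_t=a$ with probability $(1+\psi(t))/2$ and $z_t=b$ otherwise. The law of $\z$ does not depend on $\x$.

Let $n_a$ be the number of occurrences of $a$ in $\x$. If $(a,b)\ne(a^+,a^-)$, we make no deletions, and the expected number of agreements is $(n_a+n_b)/2$. If $(a,b)=(a^+,a^-)$, we look at $\psi$ and replace some selected segments by their short versions, obtaining $\x'$. No copy of $a$ or $b$ is deleted, so the expected number of agreements given $\psi$ is
\[
\frac{n_a+n_b}2+\frac12\sum_sw(x'_s)\psi(s).
\]
The average of $(n_a+n_b)/2$ over all pairs is $n/q$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\E\max_{\x'}\sum_sw(x'_s)\psi(s)=\Omega(\theta n).
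\end{equation}
Indeed, the expected number of errors is then $\tau n-\Omega(\theta n)$. Lemma \ref{lem:sample} gives $3n^3$ further sequences, which we add to $\Z$ together with their reversals.

\emph{Step 4: choosing the deletions.} Cut $\x$ into consecutive pieces, each of which is a selected segment or a single symbol. Let $U_i(t)$ be the maximum of $\sum_sw(y_s)\psi(t+s)$ over all $\y$ obtained from the pieces $i,i+1,\ldots$ by shortening some selected segments. After the last piece, $U_i=0$. By stationarity, $u_i=\E U_i(t)$ does not depend on $t$, and the left side of \eqref{eq:goal} is $u_1$.

If piece $i$ is not selected, then $u_i=u_{i+1}$. If it is selected, then $U_i(0)$ is the larger of two random variables, one for each version of the piece, and both have mean $u_{i+1}$. Thus $u_i=u_{i+1}+\frac12\E|\Gamma|$, where their difference has the form
\[
\Gamma=\sum_{s=1}^{\ell'}d_s\psi(s)+\bigl(\text{a function of }\psi(\ell'+1),\psi(\ell'+2),\ldots\bigr).
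\]

Condition on $r$. Let $l$ be the largest integer with $2^l\le\max(1,\eta\ell/8)$, so that $0\le l<K$ and $2^l>\eta\ell/16$. There are at most $16/\eta$ grid intervals of level $l$ inside $[1,s_1]$, and they cover all but at most $2(2^l-1)\le\eta\ell/4$ of its points. By \eqref{eq:drift}, one of them, say $I$, satisfies $\sum_{s\in I}d_s\ge\eta^2\ell/32$.

The sign $\xi_I$ affects $\psi$ only on $I$. For $s\in I$, write $\psi(s)=\cos(\Psi_s+\theta\xi_I)$. Comparing the two values of $\xi_I$ gives
\[
\E|\Gamma|\ge\sin\theta\cdot\E\Bigl|\sum_{s\in I}d_s\sin\Psi_s\Bigr| .
\]
Let $\Psi=\phi+\theta\sum_{I'\supsetneq I}\xi_{I'}$, which is uniform modulo $2\pi$. Averaging over the signs of the levels below $l$ turns every $\sin\Psi_s$ into $(\cos\theta)^l\sin\Psi$. Moreover $(\cos\theta)^l\ge(1-\frac1{2K})^K\ge\frac12$. By Jensen's inequality,
\[
\E|\Gamma|\ge\sin\theta\cdot\frac12\cdot\frac2\pi\cdot\frac{\eta^2\ell}{32}=\Omega(\theta\ell).
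\]
Summing over the selected segments proves \eqref{eq:goal}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:periodic}}
For $1\le j\le K$, put $\Lambda=q^{j-1}$. Let $\Y_j$ be the deterministic sequence of length $N$ that repeats the period $0^\Lambda1^\Lambda\cdots(q-1)^\Lambda$.

For a sequence $\y$ whose length is a multiple of $q^K$, let $\chi(t)\in\mathbb R^q$ be the indicator vector of $y_t$. Let $\Pi_l$ be the operator that averages a function over each block of length $q^l$. Put $\Delta_l=\Pi_l-\Pi_{l+1}$ for $0\le l<K$, and $\Delta_K=\Pi_K$. These are mutually orthogonal projections that sum to the identity. Hence the numbers $E_l(\y)=\|\Delta_l\chi\|_2^2/|\y|$ sum to $1$, and each is the average of its values on the blocks of length $q^K$. Since $\sum_{i\in\mathbb Z}q^{-|i|/2}<6$, we can choose the probability vectors $\pi$ so that
\[
\pi_j(\y)\ge\frac16\sum_{l=0}^Kq^{-|l-j|/2}E_l(\y).
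\]

Let $\y'$ be a substring of $\y\in\Sigma_q^{3N}$. Factor it as in \eqref{eq:split} according to the runs of $\Y_j$, and discard every period whose total gain is not positive. In a remaining period, let the factor of the run $a^\Lambda$ start at position $s_a$. By \eqref{eq:length}, the factors of this period have total length strictly between $\Lambda$ and $2q\Lambda$. Thus $s_0\le s_a\le s_0+2q\Lambda$, the interval $[s_0,s_0+\Lambda)$ lies in $\y$, and the values $s_0$ of different periods are more than $\Lambda$ apart.

Replace $s_a$ by $\min(s_a,3N-\Lambda+1)$. By \eqref{eq:run}, $\Lambda$ minus the edit distance from $a^\Lambda$ to its factor is at most the number of copies of $a$ in $[s_a,s_a+\Lambda)$. The gain of the period is the sum of these $q$ differences, minus $\Lambda$. Writing $\Lambda$ as the number of symbols in $[s_0,s_0+\Lambda)$, we obtain
\[
G(\Y_j,\y')\le\langle\chi,\varphi\rangle,\qquad\text{where}\quad
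\varphi_a=\sum_{\text{remaining periods}}\bigl(\mathbf 1_{[s_a,s_a+\Lambda)}-\mathbf 1_{[s_0,s_0+\Lambda)}\bigr).
\]

Each summand has total sum zero and is supported in $[s_0,s_0+(2q+1)\Lambda)$, and each position lies in $O(1)$ such intervals. Consequently $\varphi$ is bounded by $O(1)$, it has $O(N/\Lambda)$ jumps, and its sum over any interval is $O(\Lambda)$. For $l<j$, the function $\Delta_l\varphi$ vanishes on every block of length $q^{l+1}$ that contains no jump. For $l\ge j$, we have $\|\Delta_l\varphi\|_2\le\|\Pi_l\varphi\|_2$, and $\Pi_l\varphi$ is bounded by $O(\Lambda/q^l)$. In both cases $\|\Delta_l\varphi\|_2^2=O(q^{-|l-j|}N)$. Applying the Cauchy--Schwarz inequality twice,
\[
\langle\chi,\varphi\rangle\le\sum_l\|\Delta_l\chi\|_2\|\Delta_l\varphi\|_2=O(N)\sum_lq^{-|l-j|/2}\sqrt{E_l(\y)}=O\Bigl(N\sqrt{\pi_j(\y)}\Bigr).
\]
Thus $F(\Y_j,\y)\le A\pi_j(\y)^{1/2}$ for a constant $A$, and the left side of \eqref{eq:family} is zero. \hfill$\blacksquare$

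\section{Proof of Lemma \ref{lem:binary}}
Write the two symbols as $\pm1$. Let $W$ be the least power of $2$ with $W\ge K^4$, and let $N_0=W^{3K}$. For $1\le j\le K$, put $\Lambda=W^{3j-2}$ and $\ell=\Lambda W$. Let $\Y_j$ consist of $N/\Lambda$ independent uniform signs, each repeated $\Lambda$ times.

Call the blocks of $\y$ of length $W^{3j-3}$ \emph{fine}, and those of length $W^{3j}$ \emph{coarse}. Let $u(t)$ and $v(t)$ be the means of $\y$ over the fine and the coarse block containing $t$. Let $k(t)$ be the relative entropy of the composition of this fine block to that of this coarse block. By the entropy identity, the averages of $k$ over a block of length $N_0$, for $j=1,\ldots,K$, sum to at most $\ln2$. We may therefore choose $\pi$ so that $\pi_j(\y)$ is at least the average of $k$ over $\y$.

Fix $j$ and $\y\in\Sigma_2^{3N}$, and cut $\Y_j$ into $M=N/\ell$ pieces of length $\ell$.

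\emph{One piece and one window.} Consider a piece with signs $\zeta_1,\ldots,\zeta_W$, and a window that lies in one coarse block. Let $U$ be its set of positions. Then $v$ is constant on $U$, and we put $\kappa=1-|v|$. Write $u-v=h+h'$, where $h=u-v$ at the positions with $|u-v|\le\kappa$, and $h=0$ elsewhere. If $\kappa=0$, then $u=v$, and we read $h^2/\kappa$ as $0$. The rarer sign of the coarse block has frequency $\kappa/2$. Applying \eqref{eq:kl} to this sign, together with $(\sqrt a-\sqrt b)^2\ge(a-b)^2/(2a+2b)$, gives $(u-v)^2\le(8\kappa+4|u-v|)\,k$. Hence
\begin{equation}\label{eq:hk}
|h'(t)|+h(t)^2/\kappa\le12\,k(t).
\end{equation}

A \emph{stretch} is a progression $t,t+\Lambda,\ldots,t+r\Lambda$ in $U$, paired with indices $i,i+1,\ldots,i+r$ in $\{1,\ldots,W\}$. Call the piece \emph{typical} if every stretch satisfies
\begin{equation}\label{eq:typ}
\sum_{s=0}^r\zeta_{i+s}h(t+s\Lambda)\le\Bigl(12\ln W\sum_{s=0}^rh(t+s\Lambda)^2\Bigr)^{1/2}.
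\end{equation}
The function $h$ is constant on each of the $3W^2$ fine blocks of $U$, so there are at most $3W^4$ distinct conditions. By \eqref{eq:hoef}, the piece fails to be typical with probability at most $3/W^2$.

Take any substring of the window, and factor it as in \eqref{eq:split} into consecutive intervals $I_1,\ldots,I_W$, one for each $\zeta_i^\Lambda$. Put $i(t)=i$ for $t\in I_i$, and $T=\sum_i\bigl||I_i|-\Lambda\bigr|$. By \eqref{eq:run}, the gain $G$ satisfies
\[
2G\le\sum_t\zeta_{i(t)}y_t-T .
\]
We substitute $y=(y-u)+v+h'+h$ and bound the four parts for a typical piece.
\begin{itemize}
\item The function $y-u$ is bounded by $2$ and sums to zero on each fine block. It contributes at most $4\Lambda/W$ on each $I_i$, and at most $4\Lambda$ in total.
\item The constant $v$ contributes at most $\Lambda|\sum_i\zeta_i|+|v|T$.
\item The function $h'$ contributes at most $\sum_{t\in U}|h'(t)|$.
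\item For $h$, split the pairs $(t,i(t))$ into maximal stretches. The relation $i(t+\Lambda)=i(t)+1$ can fail, for $t\in I_i$ with $t+\Lambda$ in the substring, in two ways. The point $t+\Lambda$ lies in $I_i$ for at most $(|I_i|-\Lambda)_+$ values of $t$, and it lies beyond $I_{i+1}$ for at most $(\Lambda-|I_{i+1}|)_+$ values. So there are at most $\Lambda+T$ stretches. The right side of \eqref{eq:typ} is at most $\kappa+3\ln W\sum_sh(t+s\Lambda)^2/\kappa$. Hence $h$ contributes at most $\kappa(\Lambda+T)+3\ln W\sum_{t\in U}h(t)^2/\kappa$.
\end{itemize}
Since $|v|+\kappa=1$, the terms containing $T$ cancel. By \eqref{eq:hk}, the value of $F$ for a typical piece on this window is at most
\[
\frac{5+|\sum_i\zeta_i|}{2W}+b_U,\qquad\text{where}\quad b_U=\frac{18\ln W}{\ell}\sum_{t\in U}k(t).
\]
As $F\le1$ and $\E(\sum_i\zeta_i)^2=W$, it follows that $\E(F-b_U)_+^2=O(1/W)$.

\emph{The whole sequence.} For the $O(M/W)$ windows that meet more than one coarse block, put $b_U=1$. Every position lies in six windows, so $\frac1M\sum_Ub_U=O(\pi_j(\y)\ln W+1/W)$. Applying Lemma \ref{lem:chain} with the functions $(F-b_U)_+$ gives
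\[
\E F(\Y_j,\y)\le\frac1M\sum_Ub_U+\frac1K+O\Bigl(\frac{\ln K}{\sqrt W}\Bigr)\le A\pi_j(\y)+\frac AK
\]
for some $A=O(\ln K)$. By \eqref{eq:conc}, the variance of $F(\Y_j,\y)$ is at most $\Lambda/N\le K^{-4}$. This proves \eqref{eq:family}. \hfill$\blacksquare$

\end{document}
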